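\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\icode}[1]{\texttt{\small #1}}
\newcommand{\tail}{\operatorname{tail}}

\title{Deciding $k$-Equivalence Relations in Subquadratic Time\\ for Every Fixed $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Collinearity and cocyclicity are the cases $k=2$ and $k=3$ of the $k$-equivalence relations of Selsam and Han, who decide entailment from $n$ atoms in time $O(kn^2+n^3)$. We present a proof-producing procedure that, for fixed $k\ge2$, processes $n$ interleaved assertions and queries over distinct terms in time $O(n^{2-2/(k+1)}\log n)$, counting dictionary operations at unit cost. The exponent is $4/3$ for lines and $3/2$ for circles. When distinctness is known only between the classes of a partition, we compute the corresponding closure in time $O(n^{2-1/k}\log n)$. This last exponent is optimal for combinatorial algorithms under the combinatorial clique hypothesis.
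\end{abstract}

\section{Introduction}

A prover for synthetic geometry learns about a line three points at a time, and about a circle four points at a time. It must notice when two lines share two points or two circles share three, merge them, and then look for the further merges that this causes. Selsam and Han~\cite{SH} cast this task as computing the closure of a \emph{$k$-equivalence relation}. Their main theorem bounds the time for $n$ hypotheses and one query by $O(kn^2+n^3)$. A closer count of their procedure gives $O(kn^2)$, since each of its $O(n)$ rounds inspects sets of total size $O(kn)$. The quadratic cost is real, however: the procedure incurs it on a single line, which it copies whenever a point is added.

We give a procedure that is subquadratic for every fixed $k\ge2$. Over distinct terms, and with unit-cost dictionaries, it handles $n$ assertions and queries online in time $O(n^{2-2/(k+1)}\log n)$ (Theorem~\ref{thm:main}). The dependence on $k$ can be made linear at the price of one more logarithm (Corollary~\ref{cor:linear}). For terms that are only partly known to be distinct we obtain the exponent $2-1/k$ (Theorem~\ref{thm:partition}). Lowering our exponent $4/3$ for lines would speed up $4$-cycle detection, and lowering $2-1/k$ by a combinatorial algorithm would refute the combinatorial clique hypothesis (Theorem~\ref{thm:lower}).

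\section{$k$-Equivalence Relations}

\begin{definition}[$k$-equivalence relation~\cite{SH}]
A relation $R$ of arity $k+1$ is a \emph{$k$-equivalence relation} if it holds of every tuple with a repeated entry, is invariant under permuting its arguments, and is \emph{$k$-transitive}: for distinct $x_1,\dots,x_k$,
\[ R(x_1,\dots,x_k,y)\wedge R(x_1,\dots,x_k,z)\implies R(x_2,\dots,x_k,y,z). \]
\end{definition}

The input is a sequence of at most $n$ operations, where $n\ge2$. Each one either asserts an $R$-atom as a hypothesis, or asks whether an $R$-atom is entailed by the hypotheses so far. Atoms with a repeated term are trivially true, so we identify an atom with its set of $k+1$ terms. Different terms denote different objects unless a partition is given, as in Section~\ref{sec:partition}. The case $k=1$ is union-find~\cite{GF}, and we assume $k\ge2$.

A dictionary operation on a key of $O(1)$ words costs one unit. Our bounds therefore hold in expectation with hashing, and deterministically with balanced trees at an extra factor $O(\log(kn))$. Logarithms are binary, $a_+=\max\{a,0\}$, and hidden constants are independent of $k$ unless $k$ is said to be fixed.

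\section{Basic Properties}

Following~\cite{SH}, write $\Phi_R(X)$ if $R$ holds of every $k+1$ elements of $X$. This is vacuous for $|X|\le k$, it passes to subsets, and
\begin{equation}\label{eq:trans}
\Phi_R(X)\wedge\Phi_R(Y)\wedge|X\cap Y|\ge k\implies\Phi_R(X\cup Y).
\end{equation}
To see~\eqref{eq:trans}, call a $k$-element set $K\subseteq X\cup Y$ good if $R(K,z)$ for all $z\in X\cup Y$. Those inside $X\cap Y$ are good, and exchanging one element preserves goodness by $k$-transitivity, so all are good.

\begin{definition}[Closure]
An indexed family of sets is \emph{closed} if any two members share fewer than $k$ terms. A \emph{merge} replaces two members that share at least $k$ terms by their union. The \emph{closure} of a family is the result of merging until it is closed.
\end{definition}

The next lemma is implicit in~\cite{SH}.

\begin{lemma}\label{lem:closure}
Let $\mathcal F$ consist of the hypotheses and any number of sets of size $k$. Its closure does not depend on the order of the merges. An atom is entailed if and only if it lies inside a member of the closure.
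\end{lemma}

\begin{proof}
If every member of a family lies inside a member of a closed family $\mathcal G$, this remains true after a merge. So if $\mathcal G$ and $\mathcal G'$ are two outcomes and $S\in\mathcal G$, then $S\subseteq S'\subseteq S''$ for some $S'\in\mathcal G'$ and $S''\in\mathcal G$. Since $|S|\ge k$, closedness forces $S=S''$, and hence $S=S'$. By symmetry $\mathcal G=\mathcal G'$.

By~\eqref{eq:trans}, every atom inside a member of $\mathcal G$ is entailed. Conversely, interpret $R$ as the set of tuples that have a repeated entry or lie inside a member of $\mathcal G$. The hypotheses hold, and only $k$-transitivity needs checking. If $y$ or $z$ is among the $x_i$, its conclusion has a repeated entry or is a permutation of a premise. Otherwise both premises lie inside the unique member that contains $x_1,\dots,x_k$, and so does the conclusion. \qed
\end{proof}

To find the sets that share $k$ terms with $S$, we may skip any $k-1$ terms of $S$. The following quantity measures the work that remains.

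\begin{definition}[Tail]
Let $d$ be a nonnegative function on the terms, with sum $\|d\|$. Then $\tail_d(S)$ is the sum of $d$ over $S$ with the $k-1$ largest values omitted, and is $0$ if $|S|<k$.
\end{definition}

With $U_t=\{y:d(y)>t\}$ we have
\begin{equation}\label{eq:layers}
\tail_d(S)=\int_0^\infty\bigl(|S\cap U_t|-k+1\bigr)_+\,dt,
\end{equation}
so the tail is monotone in both $d$ and $S$. In a closed family the tails are small on average, by a weighted form of the K\H{o}v\'ari--S\'os--Tur\'an count~\cite{KST}.

\begin{lemma}\label{lem:tail}
If $\mathcal G$ is closed and has at most $r$ members, then $\sum_{S\in\mathcal G}\tail_d(S)\le r^{1-1/k}\|d\|$.
\end{lemma}

\begin{proof}
Fix $t$ and put $a_S=(|S\cap U_t|-k+1)_+$. The set $S\cap U_t$ contains at least $a_S^k$ ordered $k$-tuples of different terms, and no such tuple lies in two members. Thus $\sum_S a_S^k\le|U_t|^k$, and H\"older's inequality gives $\sum_S a_S\le r^{1-1/k}|U_t|$. Now integrate over $t$ and use~\eqref{eq:layers}. \qed
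\end{proof}

\section{Deciding $k$-Equivalence Relations}

We maintain the closure of a growing family under one operation, \textsc{Insert}$(X)$, where $|X|\in\{k,k+1\}$. It returns the member of the new closure that contains $X$. To assert an atom we insert it. To answer the query $R(y_1,\dots,y_{k+1})$ we insert $\{y_1,\dots,y_k\}$ and test whether the result contains $y_{k+1}$. This is correct by Lemma~\ref{lem:closure}, since no other member contains $y_1,\dots,y_k$.

\subsection{Procedure}\label{sec:procedure}

Fix a real threshold $q$ with $1\le q\le n$. Sets are stored in \emph{records}. A record $B$ has a set of terms $T_B$, which only grows, and a weight $w_B$. It is \emph{small} if $w_B<q$ and \emph{large} otherwise, and this \emph{kind} will never change. \textsc{New}$(w)$ creates an \emph{active} record of weight $w$ with no terms. A record that is absorbed by another is \emph{retired} and linked to it. Following links from $B$ leads to an active record, the \emph{root} of $B$. For each term we keep a list of the small active records that contain it, a list of the large ones, and the two lengths. These records are the \emph{parents} of the term.

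\begin{figure}[t]
\small
\begin{algorithmic}[1]
\Procedure{Insert}{$X$}
  \State $A\gets\textsc{New}(1)$; \ \icode{todo} $\gets X$ \label{l:start}
  \While{\icode{todo} $\ne\emptyset$}
    \State $x\gets$ any element of \icode{todo}
    \If{$x\in T_A$} remove $x$ from \icode{todo}
    \Else
      \State $M\gets\textsc{SameKind}(A,x)$
      \If{$M=\emptyset$}
        \State $\textsc{Add}(A,x)$
        \State $M\gets\textsc{OtherKind}(A,x)$
      \EndIf
      \If{$M\ne\emptyset$} $A\gets\textsc{Merge}(M\cup\{A\})$ \EndIf
    \EndIf
  \EndWhile
  \State \Return $A$
\EndProcedure
\Procedure{Merge}{$G$}
  \State $w\gets\sum_{B\in G}w_B$; \ $C\gets$ a heaviest member of $G$
  \If{$C$ is small and $w\ge q$} $C\gets\textsc{New}(w)$ \label{l:promote} \EndIf
  \For{$B\in G\setminus\{C\}$}
    \State retire $B$ and link it to $C$; \ \icode{todo} $\gets$ \icode{todo} $\cup\ T_B$
  \EndFor
  \State $w_C\gets w$; \ \Return $C$
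\EndProcedure
\end{algorithmic}
\caption{Maintaining the closure.}
\label{fig:insert}
\end{figure}

The pseudocode is in Figure~\ref{fig:insert}. Only the \emph{current} record $A$ grows, one term at a time, and the terms still owed to it wait in \icode{todo}. \textsc{Add}$(A,x)$ puts $x$ into $T_A$ and updates the parent lists and the dictionaries described below. Call an active record $B\ne A$ a \emph{match} if
\[ |T_B\cap(T_A\cup\{x\})|\ge k. \]
The two searches are \emph{correct} if they return only matches, \textsc{SameKind} misses no match of the same kind as $A$, and \textsc{OtherKind} misses no match of the other kind.

\paragraph{Small against small.}
A dictionary \icode{owner} maps $k$-element sets to records, and its entries are never removed. For small $A$, \textsc{SameKind} enumerates the $k$-element sets $K$ with $x\in K\subseteq T_A\cup\{x\}$. It returns the roots, other than $A$, of those $\icode{owner}[K]$ that are defined. If \textsc{Add} follows, it sets the undefined ones to $A$.

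\paragraph{Large against large.}
A dictionary holds a counter $|T_A\cap T_B|$ for each pair of active large records, with absent entries read as zero. For large $A$, \textsc{SameKind} returns the large parents of $x$ whose counter with $A$ equals $k-1$. If \textsc{Add} follows, it increments the counter of $A$ with each of the other large parents of $x$.

\paragraph{Small against large.}
Here exact counters would be too expensive. Each record $B$ instead has a set $D_B\subseteq T_B$ of at most $k-1$ \emph{deferred} terms, and each unordered pair of records of different kinds has a set $\icode{shared}[A,B]$. All of these start out empty. When $A$ \emph{scans} a term $y\in T_A$, it visits each parent $B$ of $y$ of the other kind and puts $y$ into $\icode{shared}[A,B]$. Let $d(y)$ be one plus the current number of such parents. \textsc{OtherKind}$(A,x)$ takes the cheaper of two steps.
\begin{enumerate}
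\item If $d(x)\le\tail_d(T_A)$, it scans $x$.
\item Otherwise it resets $D_A$ to $k-1$ terms of $T_A$ with the largest values of $d$ (to all of $T_A$ if there are fewer), and scans every term of $T_A\setminus D_A$.
\end{enumerate}
Afterwards, for each visited $B$, it counts the terms of $\icode{shared}[A,B]\cup D_A\cup D_B$ that lie in both $T_A$ and $T_B$. It returns those $B$ for which the count is at least $k$.

\medskip
The \emph{content} of an active record $B$ is $T_B$, together with \icode{todo} if $B$ is current. An inserted set \emph{belongs} to the root of the record created for it in L\ref{l:start}.

\begin{lemma}\label{lem:inv}
The searches are correct, and the following hold whenever the loop condition is tested.
\begin{enumerate}
\item[(a)] The sets $T_B$ of the active records form a closed family.
\item[(b)] Exactly $w_B$ inserted sets belong to an active record $B$, and its content arises from them by merges.
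\item[(c)] For every record $B$, the set $T_B$ lies inside the content of its root.
\item[(d)] If $B$ is small, $K\subseteq T_B$ and $|K|=k$, then $\icode{owner}[K]$ is defined and has the same root as $B$.
\item[(e)] Every record $B$ has scanned every term of $T_B\setminus D_B$.
\end{enumerate}
\end{lemma}

\begin{proof}
L\ref{l:start} preserves (a)--(e), as does removing a term of $T_A$ from \icode{todo}. Assume that they hold at the start of an iteration with $x\notin T_A$. By (a), every match contains $x$ and shares exactly $k-1$ other terms with $T_A$. Hence \textsc{SameKind} is correct for large $A$. For small $A$ it finds every small match by (d). If it returns the root of $\icode{owner}[K]$, then that root contains $K$ by (c), and so is a match.

Both steps of \textsc{OtherKind} restore (e). Both also visit every match of the other kind: such a match contains $x$, and since $|D_A|<k$ it contains a term of $T_A\setminus D_A$. Let $B$ be visited, and let $y\in T_A\cap T_B$ lie outside $D_A\cup D_B$. By (e), both records have scanned $y$. At the later of the two scans the other record was already a parent of $y$, so $y\in\icode{shared}[A,B]$. The count therefore equals $|T_A\cap T_B|$, and \textsc{OtherKind} is correct.

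\textsc{Add} can violate (a) only for pairs consisting of $A$ and a match. When it is called, all matches are of the other kind, so all of them are passed to \textsc{Merge}. At most one member of $M\cup\{A\}$ stays active, which restores (a). \textsc{Merge} unites the content of $A$ with sets that each share at least $k$ terms with it, which preserves (b) and (c). Finally, when \textsc{Add} completes a set $K$ in a small record $A$, either $A$ becomes its owner or its owner already has root $A$, since \textsc{SameKind} returned nothing. Records with a common root keep a common root, so (d) is preserved. \qed
\end{proof}

The loop terminates by Lemma~\ref{lem:basic} below. By (a) and (b), the active records then hold the closure of the inserted sets.

\subsection{Example}

Let $k=2$ and $q=n^{1/3}$, with $n$ large. First assert $n/2$ atoms $R(o,a_i,b_i)$, which describe short lines through a point $o$. Then describe $\Theta(n^{2/3})$ further lines through $o$, using $\lceil q\rceil$ atoms for each and no other common points. Each of the longer lines receives a large record. Keeping its exact overlap with every short line would cost $\Theta(n^{5/3})$ in total. Our procedure instead sees that $d(o)>n/2$, while $d=1$ on the rest of the line. It defers $o$, and the large record visits no short line at all.

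\subsection{Producing proofs}\label{sec:proofs}

We use the proof constructors of~\cite{SH}: \icode{assume} for a hypothesis, \icode{subrefl} for a set of size at most $k$, \icode{trans} for~\eqref{eq:trans}, and \icode{project} for passing to a subset. Each active record points to a proof of $\Phi_R$ for its content. L\ref{l:start} creates a leaf. \textsc{Merge} starts from the proof of the current record and applies \icode{trans} once for each match. This creates $O(n)$ nodes in all, and a successful query adds one \icode{project} node.

Selsam and Han shorten such a proof tree with an operation \textsc{Explain}. To prove $\Phi_R(Y)$ at a node whose children prove $\Phi_R(S_1)$ and $\Phi_R(S_2)$, it descends to a child with $Y\subseteq S_j$ if there is one. Otherwise it recurses on $(S_1\cap S_2)\cup(S_j\cap Y)$ for $j=1,2$ and joins the results by \icode{trans}. We project only at the top, which is valid because enlarging the premises of \icode{trans} preserves their overlap.

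This takes time $O(kn\log^2n)$ per explained query, even though we do not store the intermediate sets. Number the leaves from left to right. A term lies in the set of a node if it occurs in the corresponding interval of leaves, which a binary search decides. Let $S_1$ come from the child with fewer leaves, say $w$ of them. We list $S_1\cap S_2$ and $S_1\setminus S_2$ in time $O(kw\log n)$. With $Y$ held in a dictionary, these lists decide both containments and yield the first recursive argument. The second is obtained from $Y$ in place, by deleting $S_1\setminus S_2$ and adding $S_1\cap S_2$. The bound follows because each leaf is on the smaller side at most $\log n$ times.

\subsection{Terms that may coincide}\label{sec:partition}

In the more general setting of~\cite[Section~4.4]{SH}, the terms carry a partition $\sigma$, and only terms in different classes are known to be distinct. Let $|S|_\sigma$ be the number of classes that meet $S$. We now measure overlaps by $|\cdot|_\sigma$ in the definitions of closed families, merges and matches, and call the result of merging the \emph{$\sigma$-closure}. It is unique: sets with $|S|_\sigma<k$ never merge, and the argument of Lemma~\ref{lem:closure} applies to the others. As in~\cite{SH}, a query is \emph{accepted} if it lies inside a member of the $\sigma$-closure. Acceptance is sound, but it involves no case analysis on which terms are equal.

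We keep Figure~\ref{fig:insert} and change the searches. The dictionary \icode{owner} is used only for sets $K$ with $|K|_\sigma=k$. Nothing is deferred. For each pair of active records of which at least one is large, we store the set of classes that meet their intersection. \textsc{Add}$(A,x)$ updates these sets by visiting the large parents of $x$ if $A$ is small, and all parents of $x$ if $A$ is large. A visited parent can then be tested for being a match in constant time. Accordingly, \textsc{SameKind} for large $A$ tests the large parents of $x$, and \textsc{OtherKind} tests the parents of $x$ of the other kind.

By closedness, a match contains a $k$-element set $K$ with $x\in K\subseteq T_A\cup\{x\}$ and $|K|_\sigma=k$. The searches are therefore correct, and parts (a)--(d) of Lemma~\ref{lem:inv} keep their proofs, with (d) restricted to sets with $|K|_\sigma=k$.

\subsection{Asymptotics}

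Put $L=n/q$. In sums over records, $T_A$ and $w_A$ denote final values, and retired records are included. \emph{Level} $i\in\mathbb Z$ consists of the records whose final weight lies in $[2^iq,2^{i+1}q)$. Negative levels hold the small records and the other levels hold the large ones. At most $\log n+2$ levels are nonempty. Let $\deg(y)$ be the number of inserted sets that contain $y$, so that $\|\deg\|\le(k+1)n$. By Lemma~\ref{lem:inv}(b), the term $y$ never has more than $\deg(y)$ parents.

The first three lemmas hold for both versions of the procedure.

\begin{lemma}\label{lem:levels}
There are at most $L$ large records. A path of links has length $O(\log n)$ and never joins two records of the same level. Each level has total weight at most $n$.
\end{lemma}

\begin{proof}
A large record is created for at least $q$ inserted sets, none of which has belonged to a large record before. This proves the first claim. No link leads from a large record to a small one. If $B$ is linked to a record $C$ of the same kind, then $C$ was a heaviest member of $G$, so $w_C\ge2w_B$ from then on. This proves the second claim. It follows that no inserted set is counted in the weights of two records of one level. \qed
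\end{proof}

\begin{lemma}\label{lem:basic}
The content of a record of weight $w$ has at most $k+w$ terms. The sum $\sum_A|T_A|$, the number of loop iterations, and the time spent outside the searches and their dictionaries are all $O((k+\log n)n)$.
\end{lemma}

\begin{proof}
An inserted set has at most $k+1$ terms. Merging sets of sizes at most $k+w$ and $k+w'$ gives size at most $k+w+w'$, so the first claim follows from Lemma~\ref{lem:inv}(b). There are at most $n+L\le2n$ records, and hence $\sum_A|T_A|\le2kn+n(\log n+2)$ by Lemma~\ref{lem:levels}.

Every iteration removes a term from \icode{todo}, calls \textsc{Add}, or calls \textsc{Merge}. Terms enter \icode{todo} at most $(k+1)n+\sum_A|T_A|$ times, and \textsc{Add} is called $\sum_A|T_A|$ times. \textsc{Merge} lowers the number of active records, so it is called fewer than $n$ times. Retiring $B$ costs $O(1+|T_B|)$. \qed
\end{proof}

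\begin{lemma}\label{lem:owner}
The total time spent on \icode{owner} is $O(k^2(k+\log n)\,nq^{k-1})$.
\end{lemma}

\begin{proof}
For $w\ge1$ we have $\binom{j+w}{j}=\prod_{i=1}^j\frac{i+w}{i}\le\prod_{i=1}^j\frac{(i+1)w}{i}=(j+1)w^j$. The calls to \textsc{SameKind} that return nothing enumerate each $k$-element subset of each small record once. By Lemmas~\ref{lem:levels} and~\ref{lem:basic}, the number of these subsets is at most
\[ (k+1)\sum_{A\text{ small}}w_A^k\le(k+1)\sum_{i<0}n\,(2^{i+1}q)^{k-1}\le2(k+1)nq^{k-1}. \]
Fewer than $n$ calls return a match. In such a call the current record has some weight $w<q$, and it has at most $k+w-1$ terms because $x$ is still owed to it. So the call enumerates at most $\binom{k-1+w}{k-1}\le kq^{k-1}$ sets. Sorting one set, accessing it in a trie and finding a root cost $O(k\log k+\log n)$. \qed
\end{proof}

The remaining lemmas concern the procedure for distinct terms.

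\begin{lemma}\label{lem:counters}
The counters are accessed $O(kL^2)$ times.
\end{lemma}

\begin{proof}
If a call to \textsc{SameKind} for a large record returns nothing, every counter it read is then incremented. There are at most $L^2$ counters, and none exceeds $k-1$. Any other call reads at most $L$ counters and causes a large record to be retired, which happens at most $L$ times. \qed
\end{proof}

To bound \textsc{OtherKind} we want to apply Lemma~\ref{lem:tail} to all records that ever exist. They do not form a closed family, but each level does. This is why \textsc{SameKind} runs before \textsc{Add}, and why \icode{owner} remembers retired records.

\begin{lemma}\label{lem:history}
The final sets $T_A$ of the records in any one level form a closed family. Consequently, with $\Delta=4L^{1-1/k}$, every nonnegative function $f$ on the terms satisfies
\[ \sum_{A\text{ large}}\tail_f(T_A)\le\Delta\|f\|
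\qquad\text{and}\qquad
\sum_{A\text{ small}}\tail_f(T_A)\le8n^{1-1/k}\|f\|. \]
\end{lemma}

\begin{proof}
Suppose that two records $A$ and $B$ of one level both come to contain a $k$-element set $K$. Say $B$ does so first, and \textsc{Add}$(A,x)$ later completes $K$ in $A$. Consider the call to \textsc{SameKind} just before this, and let $C$ be the root of $B$ at that time. Lemma~\ref{lem:levels} gives $C\ne A$. If $A$ and $B$ are small, the call returns $C$ by Lemma~\ref{lem:inv}(d). If they are large, then $C$ is large and contains $K$ by Lemma~\ref{lem:inv}(c), so again the call returns $C$. Either way \textsc{Add} is not reached, a contradiction.

Level $i$ has at most $L/2^i$ records. Apply Lemma~\ref{lem:tail} to each level, and note that $\sum_{j\ge0}2^{-j(1-1/k)}<4$. This gives the first inequality. The lowest nonempty level has $2^{i+1}q>1$, so $L/2^i<2n$ there, and the same series gives the second. \qed
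\end{proof}

\begin{lemma}\label{lem:record}
Suppose that $d\le f$ pointwise in every call to \textsc{OtherKind} for the record $A$. Then these calls take total time $O(k|T_A|+k^2\tail_f(T_A))$.
\end{lemma}

\begin{proof}
Consider one call, let $S$ be the set of terms of $A$ at that time, and put $\mu=\min\{d(x),\tail_d(S)\}$. Since $d\ge1$, we have $\tail_d(S)\ge|S|-k+1$. If $|S|-k+1\ge d(x)$, we can therefore choose the first step without computing the tail. Otherwise $|S|\le\mu+k$, and linear-time selection finds the tail and the terms to defer in time $O(\mu+k)$. The scans cost $O(\mu)$ and visit at most $\mu$ records. Each visited $B$ is tested in time $O(k)$, because $\icode{shared}[A,B]\subseteq S\cap T_B$ has at most $k$ elements. So the call costs $O(k+k\mu)$.

Let $\tau$ be $\tail_f$ of the final set $T_A$. By monotonicity, $\mu\le\min\{f(x),\tau\}$, and there is one call for each $x\in T_A$. Bound $\mu$ by $\tau$ for the at most $k-1$ terms omitted from this tail, and by $f(x)$ for the others. The values of $\mu$ then sum to at most $k\tau$. \qed
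\end{proof}

\begin{lemma}\label{lem:other}
The total time spent in \textsc{OtherKind} is $O(k^2(k+\log n)\,nL^{1-1/k})$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:basic} and~\ref{lem:record}, it suffices to find for each kind an upper bound $f$ on $d$ whose tails, over the records of that kind, sum to $O((k+\log n)n\Delta)$. For large records take $f=2\deg$. By Lemma~\ref{lem:history}, the tails sum to at most $2(k+1)n\Delta$.

For small records, let $\ell(y)$ be the number of large records that ever contain $y$. Put $e=(\ell-\Delta)_+$ and $U=\{y:\ell(y)>\Delta\}$. Applying Lemma~\ref{lem:history} to the indicator function of $U$ gives
\[ \sum_{y\in U}\ell(y)=\sum_{B\text{ large}}|T_B\cap U|
\le\sum_{B\text{ large}}\bigl(k-1+\tail_{\mathbf 1_U}(T_B)\bigr)\le kL+\Delta|U|. \]
Hence $\|e\|\le kL$. Now take $f=1+\Delta+e$, which is at least $1+\ell\ge d$. The second inequality of Lemma~\ref{lem:history}, applied to $e$, gives
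\[ \sum_{A\text{ small}}\tail_f(T_A)\le(1+\Delta)\sum_A|T_A|+8n^{1-1/k}\,kL. \]
The first term is $O((k+\log n)n\Delta)$ by Lemma~\ref{lem:basic}. The second is $O(kn\Delta)$, because $L\le n$ implies $n^{1-1/k}L\le nL^{1-1/k}$. \qed
\end{proof}

\begin{theorem}[Upper Bound for Distinct Terms]\label{thm:main}
Let $k\ge2$. Any sequence of $n$ assertions and queries over distinct terms can be processed online, with a pointer to a proof for each entailed query, in total time
\[ O\bigl(k^2(k+\log n)\,n^{2-2/(k+1)}\bigr), \]
counting dictionary operations at unit cost. This is $O(n^{4/3}\log n)$ for lines and $O(n^{3/2}\log n)$ for circles.
\end{theorem}

\begin{proof}
Take $q=n^{1/(k+1)}$, so that $L=q^k$. Then
\[ nq^{k-1}=L^2=nL^{1-1/k}=q^{2k}=n^{2-2/(k+1)}, \]
and the bound is the sum of those in Lemmas~\ref{lem:basic}, \ref{lem:owner}, \ref{lem:counters} and~\ref{lem:other}. If $n$ is not known in advance, we double an estimate of it and replay the operations whenever the estimate is exceeded. The costs grow geometrically, so this loses only a constant factor. \qed
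\end{proof}

\begin{theorem}[Upper Bound for a Partition]\label{thm:partition}
Let $k\ge2$ and let $\sigma$ be any partition of the terms. In the same cost model, the $\sigma$-closure can be maintained under $n$ insertions, and acceptance of one query decided, in time $O((k+\log n)\,n^{2-1/k})$. This is $O(kn^2)$ for all $k$ and $n$.
\end{theorem}

\begin{proof}
Use the procedure of Section~\ref{sec:partition} with $q=\max\{1,n^{1/k}/2\}$, so that $L\le2n^{1-1/k}$. If $q=1$, there are no small records and \icode{owner} is unused. Otherwise $k^2q^{k-1}=k^22^{1-k}n^{1-1/k}=O(n^{1-1/k})$, so the cost in Lemma~\ref{lem:owner} is within the bound.

Each iteration makes $O(L)$ visits to large parents, for a total of $O((k+\log n)nL)$ by Lemma~\ref{lem:basic}. The small parents of $x$ are visited only in an iteration that adds $x$ to a large record. This costs $O(\|\deg\|)=O(kn)$ for each of the at most $L$ large records. The query is tested against all active records in time $O(kn)$. The last claim holds because $\log n=k\log n^{1/k}\le kn^{1/k}$. \qed
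\end{proof}

\begin{corollary}\label{cor:linear}
For all $k\ge2$, the task of Theorem~\ref{thm:main} takes time $O(k\,n^{2-2/(k+1)}\log^2n)$.
\end{corollary}

\begin{proof}
For $k\le\log n$ this follows from Theorem~\ref{thm:main}. For larger $k$, perform the insertions by Theorem~\ref{thm:partition} with singleton classes, and note that $n^{2/(k+1)}<4$. \qed
\end{proof}

Each of these bounds also covers one call to \textsc{Explain}, by Section~\ref{sec:proofs}.

\subsection{Obstacles to further improvement}

A single query suffices to detect whether any merge is possible in a given family.

\begin{lemma}\label{lem:gadget}
Fix $k\ge2$. Given nonempty sets $S_1,\dots,S_r$ of total size $N$ and a partition $\sigma$, we can construct in time $O(N)$ a list of $O(N)$ hypotheses and a query that is accepted if and only if $|S_i\cap S_j|_\sigma\ge k$ for some $i\ne j$. Every new term forms a class of its own.
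\end{lemma}

\begin{proof}
Take pairwise disjoint sets of new terms: $P_0$ and $Q_0$ of size $k$, and $P_i$ and $Q_i$ of size $k-1$ for $1\le i\le r$. Form
\[ S_i'=S_i\cup P_i\cup Q_i\quad(1\le i\le r),\qquad P=\bigcup_{i=0}^rP_i,\qquad Q=\bigcup_{i=0}^rQ_i. \]
Each of these sets $Z$ has more than $k$ terms and contains a set $K$ of $k$ new terms. Assert $K\cup\{z\}$ for each $z\in Z\setminus K$; these atoms merge into $Z$. The query consists of $P_0$ and one term of $Q_0$.

If no pair $S_i,S_j$ qualifies, then the sets $S_i'$, $P$ and $Q$ form a closed family, and none of them contains the query. If some pair qualifies, then $S_i'$ and $S_j'$ merge. Their union shares $2k-2\ge k$ new terms with each of $P$ and $Q$, so $P$ and $Q$ end up in the same member. \qed
\end{proof}

The \emph{combinatorial clique hypothesis} states that for no fixed $t\ge3$ and $\varepsilon>0$ does a combinatorial algorithm detect $t$-cliques in $v$-vertex graphs in time $O(v^{t-\varepsilon})$; see~\cite[Hypothesis~1.1]{JX}. Here ``combinatorial'' has its usual informal meaning, which excludes algebraic methods such as fast matrix multiplication. Our procedures and reductions are all combinatorial.

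\begin{theorem}[Reductions]\label{thm:lower}
Fix $k\ge2$ and $0<\varepsilon\le1/3$, and consider $n$ hypotheses and one query.
\begin{enumerate}
\item If entailment over distinct terms can be decided for $k=2$ in time $O(n^{4/3-\varepsilon})$, then $4$-cycles in graphs with $m$ edges can be detected in time $O(m^{4/3-\varepsilon})$.
\item If acceptance for arbitrary partitions can be decided in time $O(n^{2-1/k-\varepsilon})$, then $(2k-1)$-cliques in graphs with $v$ vertices can be detected in time $O(v^{2k-1-k\varepsilon})$.
\end{enumerate}
In particular, under the combinatorial clique hypothesis, the exponent in Theorem~\ref{thm:partition} is optimal among combinatorial algorithms.
\end{theorem}

\begin{proof}
A graph has a $4$-cycle exactly when two vertices have two common neighbours. The first part follows by applying Lemma~\ref{lem:gadget} to the nonempty neighbourhoods, with singleton classes.

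For the second part, let $a=(a_1,\dots,a_{k-1})$ range over the ordered $(k-1)$-cliques, and let $\Gamma(a)$ be the set of common neighbours of $a$. Define
\begin{align*}
X_a&=\{(j,a_j,u):1\le j<k,\ u\in\Gamma(a)\}\cup\{(k,u):u\in\Gamma(a)\},\\
Y_a&=\{(j,u,a_j):1\le j<k,\ u\in\Gamma(a)\}\cup\{(k,u):u\in\Gamma(a)\}.
\end{align*}
Partition the terms into $k$ classes by their first coordinate. If $a_j\ne b_j$, then $X_a\cap X_b$ and $Y_a\cap Y_b$ both miss class $j$. The set $X_a\cap Y_b$ meets class $j<k$ exactly when $b_j\in\Gamma(a)$ and $a_j\in\Gamma(b)$. It meets class $k$ exactly when some vertex $c$ lies in $\Gamma(a)\cap\Gamma(b)$. So two of the sets overlap in all $k$ classes if and only if some $a$, $b$ and $c$ together form a $(2k-1)$-clique. The sets have total size $O(v^k)$ and can be built in that time. Discard the empty ones and apply Lemma~\ref{lem:gadget}. \qed
\end{proof}

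We do not know whether the exponent of Theorem~\ref{thm:main} is optimal, and for $k\ge3$ we have no matching reduction from a standard problem.

\section{Related Work}

The closest work is that of Selsam and Han~\cite{SH}. The problem, its representation by sets, the proof system, \textsc{Explain} and the partition model are all theirs, and we know of no later improvement of their bound. Absorbing the lighter set into the heavier is standard in union-find.

The static problem of listing the pairs of sets with overlap at least $k$ was studied by Deng, Tao and Li~\cite{DTL}, whose bound for total size $N$ and $p\ge1$ reported pairs is $O(N^{2-1/k}p^{1/(2k)})$. We borrow their division into small and large sets, with subsets enumerated only for the small ones. For deciding whether such a pair exists, Lemma~\ref{lem:gadget} and Theorem~\ref{thm:main} give the smaller exponent $2-2/(k+1)$. Skipping the $k-1$ most frequent elements of a set is the prefix filter of~\cite{CGK}. What we add is a way to maintain the filter through cascades of merges, and its amortized analysis through the closedness of each level.

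Alon, Yuster and Zwick~\cite{AYZ} detect $4$-cycles in time $O(m^{4/3})$, and to our knowledge this exponent has not been improved. They combine the sparsity of graphs without $4$-cycles with a degree-sensitive search of the kind used by Chiba and Nishizeki~\cite{CN}; our use of~\cite{KST} follows the same idea. The exponent $2-1/k$ is familiar from coloured subgraph problems for the biclique $K_{2,k}$ (see~\cite{BG}). The sets $X_a$ and $Y_a$ in Theorem~\ref{thm:lower} adapt the clique embedding technique used for that pattern by Fan, Koutris and Zhao~\cite{FKZ}.

\begin{thebibliography}{10}

\bibitem{AYZ}
Alon, N., Yuster, R., Zwick, U.: Finding and counting given length cycles. Algorithmica \textbf{17}(3), 209--223 (1997)

\bibitem{BG}
Bringmann, K., Gorbachev, E.: A fine-grained classification of subquadratic patterns for subgraph listing and friends. arXiv:2404.04369 (2024)

\bibitem{CGK}
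Chaudhuri, S., Ganti, V., Kaushik, R.: A primitive operator for similarity joins in data cleaning. In: ICDE (2006)

\bibitem{CN}
Chiba, N., Nishizeki, T.: Arboricity and subgraph listing algorithms. SIAM Journal on Computing \textbf{14}(1), 210--223 (1985)

\bibitem{DTL}
Deng, D., Tao, Y., Li, G.: Overlap set similarity joins with theoretical guarantees. In: SIGMOD (2018)

\bibitem{FKZ}
Fan, A.Z., Koutris, P., Zhao, H.: The fine-grained complexity of Boolean conjunctive queries and sum-product problems. In: ICALP (2023)

\bibitem{GF}
Galler, B.A., Fisher, M.J.: An improved equivalence algorithm. Communications of the ACM \textbf{7}(5), 301--303 (1964)

\bibitem{JX}
Jin, C., Xu, Y.: Tight dynamic problem lower bounds from generalized BMM and OMv. In: STOC (2022). arXiv:2202.11250

\bibitem{KST}
K\H{o}v\'ari, T., S\'os, V.T., Tur\'an, P.: On a problem of K.~Zarankiewicz. Colloquium Mathematicum \textbf{3}, 50--57 (1954)

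\bibitem{SH}
Selsam, D., Han, J.M.: $k$-Equivalence relations and associated algorithms. arXiv:2102.04633 (2021)

\end{thebibliography}

\end{document}
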